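# The cost of unknown groups for heterogeneity-robust granular instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust granular instrumental variables (RGIV) handles correlated shocks by merging units into groups chosen by the researcher. Qian (2023) suggests automating this choice so that the method scales to large panels. I determine how well any automated procedure can estimate the size-weighted spillover. There are $n$ units and $T$ i.i.d. periods, and shocks are correlated only within unknown groups of at most $d$ units. Suppose that $n$ and $T$ are large, $n\ge d^5$, no unit dominates the aggregate, and the shocks obey weak-dependence and fourth-moment bounds. Then the minimax relative error is of order

$$\min\Big\{1,\ \sqrt{\frac{d\log n}{T}},\ \frac{d}{\sqrt{T\log(ed)}}\Big\},$$

against $T^{-1/2}$ for known groups. Under the same conditions, the shortest valid confidence intervals have relative length of order $\min\{1,\sqrt{d/T}\}$ when the shocks are in fact uncorrelated. The loss is not a failure of identification, which holds whenever $d<n/2$ and every shock is correlated with the aggregate shock.

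## 1 Introduction

Researchers who estimate spillovers need to know which shocks are unrelated to one another. Banks share borrowers, funds share managers, and countries share trading partners. These links are often unobserved, and the comovement they create can be mistaken for a spillover.

The granular instrumental variables (GIV) method of Gabaix and Koijen (2024) builds instruments from idiosyncratic shocks. Qian (2023) shows that uncorrelated shocks identify a separate spillover coefficient for every unit, with unknown variances and no skewness in sizes. Both of his applications weaken uncorrelatedness by merging twelve units into four blocks, chosen from institutional knowledge. His closing section proposes that the data choose the groups or the moments as the number of units grows.

This paper finds the limit of that proposal. The target is the size-weighted spillover $\phi_S$, which determines the multiplier $1/(1-\phi_S)$. Errors are measured relative to $1-\phi_S$. I study large panels with $n\ge d^5$, no dominant unit, weak cross-sectional dependence and bounded fourth moments. Theorems 1 and 2 give a lower bound for all estimators and an estimator that attains it up to a constant. Three conclusions follow for this class.

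First, automation preserves the $T^{-1/2}$ rate if and only if group sizes stay bounded. Second, a larger cross-section can hurt. The error grows like $\sqrt{\log n}$ until $\log n$ reaches $d/\log(ed)$, unless it has already become of order one. Third, beyond that point there is no gain from searching for the groups. An estimator that never classifies any pair of units is then rate optimal.

A specification test cannot restore the lost precision. Theorem 3 constructs grouped correlation that moves $\phi_S$ by order $\min\{1,\sqrt{d/T}\}$ and that no test detects. It also gives a confidence interval of matching length.

LITERATURE. Banafti and Lee (2022) and Ramachandran (2026) develop large-panel GIV with a common coefficient. Hahn et al. (2026) allow unknown factor loadings under restrictions on coefficients and shock covariances. Moment selection procedures (Andrews, 1999; Cheng and Liao, 2015) recover the valid moments when violations are large enough to detect. I know of no earlier minimax bound for GIV with unknown groups.

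Each branch of the rate has a relative in statistics. The quantity $\sqrt{d\log n/T}$ is the threshold for detecting one sparse principal component (Berthet and Rigollet, 2013). Bunea et al. (2020) study recovery of a partition of variables, and Fan et al. (2015) study other functionals of sparse covariance matrices.

The closest precedent for the last branch is Kotekal and Gao (2024), who also credit Carpentier and Verzelen. They estimate a common mean from $N$ independent normal observations, $k$ of which are shifted. For $\sqrt N<k\le N/4$ the error is of order $(k/N)/\sqrt{\log(ek^2/N)}$. Their theorem does not cover the present problem, since sample covariances are dependent and the shifted entries must form disjoint groups. The main technical step below compares two mixtures over partitions in which a constant share of the units is correlated.

Several tools are borrowed. Pairing moment matching with polynomial estimators follows Lepski et al. (1999) and Cai and Low (2011). The pilot estimator adapts Netrapalli et al. (2014). Reading a multiplier off a variance ratio is familiar from Graham (2008).

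OUTLINE. Section 2 illustrates the problem. Section 3 states the identification result and the minimax rate. Section 4 treats testing, Section 5 gives two extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Simple illustration

NOTATION. Sizes $S_i>0$ are known and sum to one, and $X_S=\sum_iS_iX_i$. The vector of ones is $\mathbf 1$ and the indicator of a set $B$ is $\mathbf 1_B$. The operator, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The symbol $\lesssim$ hides a constant that does not depend on $(n,d,T)$.

### 2.1 What the data reveal

The model of Qian (2023) is

$$r_{it}=\phi_ir_{St}+u_{it},\qquad \phi_S<1. \tag{1}$$

Multiplying equation $i$ by $nS_i$ gives a model of the same form with equal sizes, and leaves $r_{St}$ and $\phi_S$ unchanged. I make this normalization throughout. Thus $S_i=1/n$, and $\Omega=\operatorname{Var}(u_t)$ is the covariance matrix of the size-scaled shocks. Take $\Omega$ positive definite and define

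$$g=\Omega\mathbf 1,\qquad v=\frac{\mathbf 1'\Omega\mathbf 1}{n},\qquad w=\frac{g}{\sqrt{nv}},\qquad W=ww',\qquad \tau^2=n\operatorname{Var}(r_{St}).$$

Averaging (1) gives $r_{St}=u_{St}/(1-\phi_S)$. The projection of $u_t$ on $u_{St}$ has coefficient $g/v$. Hence the regression of $r_t$ on $r_{St}$ has slope $b$ and residual covariance $R$, where

$$1-\phi_S=\frac{\sqrt v}{\tau},\qquad b=\phi+\frac{g}{\tau\sqrt v},\qquad R=\Omega-W. \tag{2}$$

Knowing $\operatorname{Var}(r_t)=R+\tau^2bb'/n$ is the same as knowing $(R,b,\tau)$. Given $\Omega$, every $\tau>0$ and every $b$ with $b_S=1$ arise from exactly one $\phi$, obtained from (2).

Estimating $\phi_S$ therefore amounts to learning $v$, the average row sum of $\Omega$, from $R$. Adding up the entries of $R$ does not help, because $R\mathbf 1=0$.

### 2.2 Three scales of correlation

This subsection is informal. Let shocks have unit variance and correlation $\mu$ within groups of size $d$. Then $v=1+(d-1)\mu$, so ignoring the groups causes a relative error of order $d|\mu|$.

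The sum of all squared off-diagonal sample covariances rises by about $nd\mu^2$, against noise of order $n/T$. Correlation thus becomes detectable at $d|\mu|\approx\sqrt{d/T}$. This statistic does not reveal the sign of $\mu$, so it cannot correct the error.

One way to correct it is to search over sets of $d$ units. There are about $n^d$ of them, so true groups stand out at $d|\mu|\approx\sqrt{d\log n/T}$.

Another way uses only the histogram of pairwise sample covariances. When within-group correlations may take several values, the histogram determines their mean to within $1/\sqrt{T\log d}$. This leaves an error of $d/\sqrt{T\log d}$. The main result says that no method beats the better of these two.

## 3 General model and main results

### 3.1 Assumptions

**Assumption 1.** Fix $\kappa\ge3$.

1. **Model:** Equation (1) holds, with $u_t$ i.i.d. over time and mean zero.
2. **Unknown groups:** For some partition of the units into groups of size at most $d$, $\Omega_{ij}=0$ whenever $i$ and $j$ are in different groups.
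3. **Shock moments:** $\Omega\succeq I/\kappa$ and $\max_i\sum_j|\Omega_{ij}|\le\kappa$. For every symmetric $Q$,
$$\mathbb E(u_t'Qu_t)^2\le\kappa\{\|Q\|_F^2+\operatorname{tr}(Q\Omega)^2\}.$$

Write $\mathcal P(n,d)$ for this class. Part 3 makes the units' contributions to aggregate volatility comparable, and its row-sum bound is the usual weak-dependence condition. For suitable $\kappa$, the last inequality allows Gaussian shocks. It also allows linear combinations of independent shocks with bounded kurtosis, multiplied by an independent common volatility term with bounded fourth moment.

### 3.2 Identification

The first result does not use part 3, so it covers any size distribution.

**Proposition 1 (Identification).** *Consider models satisfying parts 1 and 2 of Assumption 1 with positive definite $\Omega$. If $n>2d$ and the true model has $g_i\ne0$ for every $i$, then $\operatorname{Var}(r_t)$ determines $\phi$ and $\Omega$. If $2\le n\le2d$, this can fail for $\phi_S$ even when the groups are known.*

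*Proof.* See Appendix A.1.

At $d=1$ this is Qian's condition $n\ge3$. For a known pattern of zeros, the argument is the odd-cycle condition of Stanghellini (1997) and Vicard (2000). Requiring each group to be a strict minority parallels the majority rule for invalid instruments (Kang et al., 2016).

### 3.3 Lower bound

Define

$$\rho=\min\Big\{1,\ \sqrt{\frac{d\log n}{T}},\ \frac{d}{\sqrt{T\log(ed)}}\Big\}.$$

**Theorem 1 (Lower bound).** *There are absolute constants $c>0$ and $n_0$ such that, for all $d,T\ge1$ and $n\ge\max(n_0,d^5)$, every estimator satisfies*

$$\sup_{P\in\mathcal P(n,d)}P\Big(\frac{|\widehat\phi_S-\phi_S|}{1-\phi_S}\ge c\rho\Big)\ge\frac13 .$$

*The supremum may be restricted to Gaussian shocks.*

*Proof.* See Appendices A.2 and A.3.

The bound therefore survives if groups are assumed independent. It also holds in any larger class, such as one that allows arbitrary correlation within groups.

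### 3.4 An estimator that attains the bound

**Definition 1.** Let $T_0=\lfloor T/5\rfloor$. Split the sample into $T_0$ single periods and two batches of $T_0$ disjoint pairs of periods.

1. Compute $\widehat\tau^2=(n/T_0)\sum_tr_{St}^2$ from the single periods. For each pair $(t,t')$, form
$$z=\sqrt{n/2}\,(r_tr_{St'}-r_{t'}r_{St})/\widehat\tau .$$
The terms $\phi_ir_{St}r_{St'}$ cancel in this difference.

2. From the first batch, compute the pilot estimate $\widehat W$ described in Appendix A.4. For each pair in the second batch, set $Y=zz'+\widehat W$.

3. Estimate $v$ by one of two methods.

   **Search.** For every set $B$ of at most $d$ units, estimate $\mathbb E\,\mathbf 1_B'Y\mathbf 1_B$ by a median of means $\widehat q(B)$. Take any symmetric $\widetilde\Omega$ with groups of size at most $d$ such that, for all these $B$,
$$|\mathbf 1_B'\widetilde\Omega\mathbf 1_B-\widehat q(B)|\le C_0|B|\sqrt{d\log n/T}.$$
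Set $\widehat v=\mathbf 1'\widetilde\Omega\mathbf 1/n$, or $\widehat v=1$ if there is no such matrix.

   **Polynomial.** For odd $m\le T_0$, let $\psi(x)=(C_0/m)\sin(m\arcsin(x/C_0))$, a polynomial of degree $m$. Form $\widehat\psi_{ij}$ by replacing each power $x^p$ with the average product of $p$ distinct observations of $Y_{ij}$. Set
$$\widehat v=\frac1n\sum_{i,j}(\widehat W_{ij}-\widehat\psi_{ij}).$$

4. Report $\widehat\phi_S=1-\sqrt{\max(\widehat v,0)}/\widehat\tau$.

The polynomial $\psi$ is close to the identity near zero and is at most $C_0/m$ in absolute value on $[-C_0,C_0]$. Uncorrelated pairs therefore correct the pilot's error, while each correlated pair has little influence.

**Theorem 2 (Upper bound).** *Fix $\alpha\in(0,1)$. There are $C$ and $n_0$, depending only on $(\kappa,\alpha)$, such that for $n\ge\max(n_0,d^5)$ and $T\ge n_0$ some estimator satisfies*

$$\sup_{P\in\mathcal P(n,d)}P\Big(\frac{|\widehat\phi_S-\phi_S|}{1-\phi_S}>C\rho\Big)\le\alpha .$$

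*When $\rho<1$, one of the methods in Definition 1, tuned using $(d,\kappa,\alpha)$, does so. If the groups are known, $\rho$ can be replaced by $T^{-1/2}$.*

*Proof.* See Appendix A.4.

Let $n,T\to\infty$ with $n\ge d^5$. By the two theorems, uniformly consistent estimation is possible if and only if

$$\min\{d\log n,\ d^2/\log(ed)\}=o(T).$$

Since $\rho\ge\min\{1,\sqrt{d/T}\}$, the known-group rate is attainable if and only if $d$ is bounded.

## 4 Testing

A researcher might run the Sargan–Hansen test and keep the usual standard errors when it does not reject. The next result limits this practice, for that test and for any other.

**Theorem 3 (Testing and confidence intervals).** *Let $d\ge2$ and $\rho_0=\min\{1,\sqrt{d/T}\}$.*

*(i) There are absolute $c>0$ and $n_0$ such that the following holds for $n\ge\max(n_0,d^5)$. Let $P_0$ have i.i.d. standard normal shocks and any coefficients $\phi^0$ with $\phi^0_S<1$. There is a finite family of Gaussian models in $\mathcal P(n,d)$ whose average is within total variation distance $0.01$ of $P_0$. Its members share a value*

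$$\phi_S\le\phi_S^0-c(1-\phi_S^0)\rho_0 .$$

*(ii) Under the conditions of Theorem 2, there is a confidence interval for $\phi_S$ with coverage at least $1-\alpha$ throughout $\mathcal P(n,d)$. Whenever $\Omega$ is diagonal, its length is at most $C(1-\phi_S)\rho_0$ with probability at least $1-\alpha$.*

*Proof.* See Appendix A.5.

By (i), a test of size 5% at $P_0$ has power at most 6% against some member of the family. An interval with 95% coverage throughout $\mathcal P(n,d)$ contains both values of $\phi_S$ with $P_0$-probability at least $0.89$. So the length in (ii) is optimal in order.

The interval uses a sum of squared covariances, as in Cai and Ma (2013). Armstrong and Kolesár (2021) give related limits on adaptation for a fixed number of moments.

## 5 Extensions

### 5.1 Selecting moments instead of groups

Replace part 2 of Assumption 1 by the weaker condition that each row of $\Omega$ has at most $d$ nonzero entries. The proofs for the polynomial estimator and the confidence interval use only this condition. Theorem 3 therefore holds unchanged. Theorems 1 and 2 still give the exact rate when $\log n\ge d/\log(ed)$. In that range, knowing that correlated units form groups improves the minimax error by at most a constant factor.

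### 5.2 Dominant units

Part 3 of Assumption 1 excludes very skewed contributions to aggregate volatility. Such skewness creates a further cost, because the largest units may belong to one group.

**Proposition 2.** *Let $\Omega^0$ be diagonal and positive definite. Suppose a set $B$ accounts for a share $1-\epsilon\in[1/2,1)$ of its trace. There is $\Omega^1$, correlated only within $B$ and with $\Omega^0\preceq\Omega^1\preceq2\Omega^0$, and a Gaussian model for each matrix, with the following property. Under one of the two, any given estimator has relative error at least $c\min\{1,1/(\epsilon\sqrt T)\}$ with probability at least $1/3$. The constant $c>0$ is absolute.*

*Proof.* See Appendix A.6.

With sizes proportional to $1/i$ and equal unscaled variances, the $d\ge2$ largest units give $\epsilon\le1/d$. The error is then at least of order $\min\{1,d/\sqrt T\}$, even if the group is known.

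## 6 Discussion

Unknown groups leave heterogeneous spillovers identified when every group is a minority and every shock is correlated with the aggregate. In the class studied here, they still reduce precision by a factor that grows with group size. The institutional knowledge behind a grouping thus has a value that no data-driven rule fully replaces.

The results concern rates in large panels. I have not optimized the constants or the condition $n\ge d^5$, and I draw no numerical conclusion about the applications in Qian (2023). The search estimator examines about $n^d$ sets. Whether its rate can be attained in polynomial time is open, as is the exact rate with dominant units.

## A Main proofs

### A.1 Proof of Proposition 1

Suppose two models give the same $\operatorname{Var}(r_t)$. By (2), $\Omega-ww'=\widetilde\Omega-\widetilde w\widetilde w'$. Call two units *separated* if they are in different groups under both partitions. The ratios $\lambda_i=\widetilde w_i/w_i$ satisfy $\lambda_i\lambda_j=1$ for every separated pair.

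Form a bipartite multigraph whose vertices are the groups of the two partitions. Each unit is an edge joining its two groups. Degrees are at most $d$ and there are more than $2d$ edges, so no two vertices cover all edges. König's theorem equates the sizes of a smallest vertex cover and a largest matching. Hence there are three mutually separated units, and their ratios all equal $1$ or all equal $-1$.

Any other edge meets at most two of these three, so every unit has that same ratio. Since $\mathbf 1'w$ and $\mathbf 1'\widetilde w$ are positive, $\widetilde w=w$. Then $\widetilde\Omega=\Omega$, and (2) gives $\widetilde\phi=\phi$.

If $n\le2d$, split the units into two groups and take $\Omega=I$. Obtain $\widetilde w$ by multiplying $w$ by $\lambda$ on one group and by $1/\lambda$ on the other. Then $\widetilde\Omega=\Omega-ww'+\widetilde w\widetilde w'$ is block diagonal, and it is positive definite for $\lambda$ near one. Since $\widetilde\Omega\mathbf 1=(\mathbf 1'\widetilde w)\widetilde w$, it has the same $R$. But $\sqrt{n\widetilde v}=\mathbf 1'\widetilde w$ varies with $\lambda$. Holding $(b,\tau)$ fixed in (2) changes $\phi_S$. ∎

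### A.2 Gaussian panels with hidden labels

Throughout this subsection,

$$d\le n^{1/5},\qquad 0<\delta\le\tfrac1{10},\qquad T\delta^2\le\frac{d\log n}{1000},\qquad \Lambda=n^{1/100}. \tag{3}$$

Take $n$ large. Terms written $o(1)$ vanish as $n\to\infty$, uniformly under (3).

**Likelihood ratios.** Let $P_\Sigma$ be the law of $T$ independent $N(0,\Sigma)$ vectors, and let $x_i\in\mathbb R^T$ be the series of unit $i$. Put $L_\Delta=dP_{I+\Delta}/dP_I$. The formula for $L_\Delta$ extends holomorphically, with values in $L^2(P_I)$, to complex symmetric $\Delta$ with $\|\Delta\|<1$. A Gaussian integral gives

$$\langle L_\Delta,L_{\Delta'}\rangle=\det(I-\Delta\overline{\Delta'})^{-T/2},\qquad\text{so}\quad \|L_\Delta\|_2\le e^{T\|\Delta\|_F^2/3}\ \text{ if }\|\Delta\|\le\tfrac12. \tag{4}$$

Let $E_{ij}=e_ie_j'+e_je_i'$, and let $\partial_{ij}$ differentiate with respect to the covariance matrix in direction $E_{ij}$. For $i\ne j$, $\partial_{ij}L_0=x_i'x_j$. Moreover,

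$$\begin{aligned}\|\partial_{ij}L_\Delta\|_2&\lesssim\sqrt T\,e^{T\|\Delta\|_F^2}&&\text{if }\|\Delta\|\le\tfrac38,\\ \|\partial_{ij}L_\Delta-\partial_{ij}L_0\|_2&\lesssim T\|\Delta\|_F&&\text{if }T\|\Delta\|_F^2\le\tfrac19.\end{aligned} \tag{5}$$

The first line is Cauchy's estimate for $\zeta\mapsto L_{\Delta+\zeta E_{ij}}$ on $|\zeta|=1/(16\sqrt T)$. The second is Schwarz's lemma for $\zeta\mapsto\partial_{ij}L_{\zeta\Delta}-\partial_{ij}L_0$ on $|\zeta|\le1/(3\sqrt T\|\Delta\|_F)$.

**Hiding the labels.** Let $s=\mathbf 1/\sqrt n$ and $\Pi=I-ss'$. Let $\mathcal M$ be the Markov kernel that permutes the units uniformly at random, applies $\Pi$ in each period, and adds independent $N(0,ss')$ noise. For a signed measure $\nu$, let $\|\nu\|_*$ be the total variation norm of $\mathcal M\nu$. Relabelling units does not change $\mathcal M\nu$.

Fix a set $\mathcal F$ of at most $n/2$ units, and call the other $N\ge n/2$ units *movable*. Let $\mathbb Q$ be a probability law under which the movable units are i.i.d. standard normal and independent of $x_{\mathcal F}$. For a set $J$ of movable units, call $h(x_{\mathcal F},x_J)$ *degenerate on $J$* if integrating out any one unit of $J$ gives zero. Then

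$$\|h\mathbb Q\|_*\le\binom N{|J|}^{-1/2}\|h\|_2 . \tag{6}$$

Indeed, averaging $h$ over permutations of the movable units leaves $\mathcal M(h\mathbb Q)$ unchanged. The result is an average of $\binom N{|J|}$ orthogonal functions, each of norm at most $\|h\|_2$.

Suppose $f$ depends only on $x_{\mathcal F}$ and on a set $\mathcal L$ of $\ell$ movable units. Its Hoeffding (1948) decomposition is $f=\sum_{J\subset\mathcal L}f_J$, where

$$f^J=\mathbb E_{\mathbb Q}[f\mid x_{\mathcal F},x_J],\qquad f_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}f^{J'} .$$

Each $f_J$ is degenerate on $J$, and $\|f_J\|_2\le\|f^J\|_2$. To sum (6) over sets of size $p$ that contain $p_0\le2$ prescribed units, I use

$$\binom{\ell-p_0}{p-p_0}\binom Np^{-1/2}\le p^{p_0}\ell^{\,p-p_0}N^{-p/2}. \tag{7}$$

This follows from $\binom{\ell-p_0}{p-p_0}\le(p/\ell)^{p_0}\binom\ell p$ and $\binom\ell p^2/\binom Np\le(\ell^2/N)^p$.

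**Regular covariances.** Divide the first $kd$ units into $k=\lfloor n/(2d)\rfloor$ blocks of size $d$. The remaining units are *spare*, and each forms its own group. A symmetric $d\times d$ matrix is *admissible* if it has zero diagonal and each row has squared length at most $\delta^2/d$. Its absolute row sums are then at most $\delta$.

Call $\Sigma=I+A+\Xi$ *regular* if $A$ is block diagonal with admissible blocks, $\Xi$ is symmetric with $\|\Xi\|_{\max}\le\delta/n$, and both vanish in the rows of spare units.

Let $\Sigma$ be regular, let $\mathcal F$ be a union of blocks, and take $\mathbb Q=P_{\Sigma_{\mathcal F}}\otimes P_I$. After whitening $x_{\mathcal F}$, the marginal of $P_\Sigma$ on $\mathcal F\cup J$ has covariance $I+\Delta_J$. Here $\Delta_J$ is the submatrix $A_J$ plus a matrix of squared Frobenius norm at most $2|J|\delta^2/n$. Consequently

$$\|\Delta_J\|\le3\delta\le\tfrac38,\qquad T\|\Delta_J\|_F^2\le6|J|\,T\delta^2/d\le|J|\log\Lambda . \tag{8}$$

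The first lemma shows that small, dense changes in the covariance matrix are invisible once $\mathcal M$ is applied.

**Lemma 1.** *For regular $\Sigma=I+A+\Xi$,*

$$\|\partial_{ij}P_\Sigma\|_*\lesssim\sqrt T\times\begin{cases}\Lambda n^{-1/2}&\text{if }i=j,\\ \Lambda^2n^{-1}&\text{if }i\ne j,\\ d\Lambda^3n^{-3/2}&\text{if }i,j\text{ are in different groups.}\end{cases}$$

*Hence $\|P_{I+A+\Xi}-P_{I+A}\|_*=o(1)$.*

*Proof.* Fix distinct spare units $i_0,j_0$. Let $\mathcal L$ be the union of the groups of $i,j,i_0,j_0$, so that $\ell\le2d+2$. Let $\mathcal F$ consist of all other blocks, and put $f=d(\partial_{ij}P_\Sigma)/d\mathbb Q$.

If $J$ contains $i$ and $j$, then $f^J=\partial_{ij}L_{\Delta_J}$. Otherwise $f^J=0$, and so $f_J=0$. By (5)–(8), the components of size $p$ contribute at most a constant times

$$\sqrt T\,\Lambda^pp^{p_0}\ell^{\,p-p_0}N^{-p/2},\qquad p_0=|\{i,j\}|.$$

Since $\ell\Lambda/\sqrt N=o(1)$, the sum over $p\ge p_0$ has the order of its first term. This proves the first two bounds.

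Now let $i,j$ be in different groups, and put $\beta=\sqrt T\,d\Lambda^3n^{-3/2}$. The components with $p\ge3$ contribute $O(\beta)$. For $J=\{i,j\}$ we have $A_J=0$, so $\|\Delta_J\|_F\le2\delta/\sqrt n$. By (5), the degenerate function $f_J-x_i'x_j$ has norm $O(T\delta/\sqrt n)$. By (6) and (3), it contributes $O(\beta)$. Thus

$$\|\partial_{ij}P_\Sigma-(x_i'x_j)\mathbb Q\|_*\lesssim\beta .$$

The same argument applies to $(i_0,j_0)$ with the same $\mathbb Q$. The measures $(x_i'x_j)\mathbb Q$ and $(x_{i_0}'x_{j_0})\mathbb Q$ differ by a relabelling. Therefore

$$\|\partial_{ij}P_\Sigma-\partial_{i_0j_0}P_\Sigma\|_*\lesssim\beta . \tag{9}$$

Next, $\sum_jE_{i_0j}=e_{i_0}\mathbf 1'+\mathbf 1e_{i_0}'$ vanishes when multiplied by $\Pi$ on both sides. Hence $\mathcal M\sum_j\partial_{i_0j}P_\Sigma=0$. Apply (9) to the $n-1$ terms with $j\ne i_0$ and the first bound to the remaining term:

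$$(n-1)\|\partial_{i_0j_0}P_\Sigma\|_*\lesssim n\beta+\sqrt T\Lambda n^{-1/2}.$$

With (9), this proves the third bound.

Finally, $I+A+t\Xi$ is regular for $t\in[0,1]$. Integrating along this path gives

$$\|P_{I+A+\Xi}-P_{I+A}\|_*\lesssim\frac{\delta\sqrt T}{n}\big(\Lambda n^{1/2}+d\Lambda^2+d\Lambda^3n^{1/2}\big)\lesssim\frac{d^{3/2}\Lambda^3\sqrt{\log n}}{\sqrt n}=o(1).\qquad∎$$

The second lemma reduces the comparison of two panels to the comparison of two pairs of units. Let $G$ be a law on admissible blocks that is invariant under relabelling. Its pair likelihood ratio is $\bar L_G=\mathbb E_GL_{A_{12}E_{12}}$.

Define a prior on models as follows. Draw the $k$ blocks of $A$ independently from $G$, set $\Omega=I+A$, and permute the units at random. Take Gaussian shocks, and choose $\phi$ from (2) with $b=\mathbf 1$ and $\tau=1$. These models lie in $\mathcal P(n,d)$, since $\operatorname{Var}(u_t'Qu_t)\le2\|\Omega\|^2\|Q\|_F^2$. They have

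$$1-\phi_S=\sqrt v,\qquad v=1+\mathbf 1'A\mathbf 1/n. \tag{10}$$

Let $\mathbb P_G$ be the resulting mixture law of the data.

**Lemma 2.** *Suppose $\|\bar L_G-\bar L_{G'}-\mu\,x_1'x_2\|_2\le\varepsilon$ for some $|\mu|\le\delta/d$. Then the total variation distance between $\mathbb P_G$ and $\mathbb P_{G'}$ is at most $Cd\varepsilon+o(1)$, with $C$ absolute.*

*Proof.* We have $R=\Pi R\Pi$ and $\Pi g=\Pi A\mathbf 1$. Before the permutation, therefore,

$$\operatorname{Var}(r_t)=\Pi(I+A+\Xi)\Pi+ss',\qquad \Xi=-\frac{(A\mathbf 1)(A\mathbf 1)'}{nv}.$$

The matrix $I+A+\Xi$ is regular, and $\mathbb P_G=\mathcal M\,\mathbb E_GP_{I+A+\Xi}$. By Lemma 1, it suffices to bound $\|\mathbb E_GP_{I+A}-\mathbb E_{G'}P_{I+A}\|_*$.

Change the blocks from $G$ to $G'$ one at a time. At each step, let $\mathcal L$ be the current block and let $\mathcal F$ be the union of the others. Condition on the matrices of those other blocks. Let $f$ be the density of the resulting difference with respect to $\mathbb Q$. Its components are bounded as follows.

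- Components with $|J|\le1$ vanish, because admissible blocks have zero diagonal.
- Components with $|J|\ge3$ have norm at most $2\Lambda^{|J|}$, by (4) and (8). By (6) and (7), together they contribute $O(d^3\Lambda^3n^{-3/2})$.
- Each pair component is $\mu\,x_i'x_j$ plus a degenerate remainder of norm at most $\varepsilon$. The remainders contribute $O(d^2\varepsilon/n)$.
- Each $(x_i'x_j)\mathbb Q$ is a relabelling of $\partial_{i_0j_0}P_\Sigma$, where $\Sigma$ is regular with the current block of $A$ set to zero. By Lemma 1, these terms contribute $O(d^2|\mu|\beta)$.

There are at most $n/d$ steps. The total is at most a constant times

$$d\varepsilon+\big(d^2+d^{3/2}\sqrt{\log n}\big)\Lambda^3n^{-1/2}=d\varepsilon+o(1).\qquad∎$$

### A.3 Proof of Theorem 1

**Lemma 3.** *For every integer $K\ge1$ there is a random variable $X\in[-1,1]$ with*

$$\mathbb EX=\frac1{4K},\qquad \mathbb EX^2\le\frac1{4K^2},\qquad \mathbb EX^p=0\ \text{ for odd }p\text{ with }3\le p\le K .$$

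*Proof.* For $j=1,\dots,4K$, put $\theta_j=(2j-1)\pi/(4K)$ and $\omega_j=1/(16K^2\sin^2(\theta_j/2))$. M. Riesz's interpolation formula (Zygmund, 2002, Chapter X) states that $\sum_j\omega_j=1$ and that

$$h'(0)=2K\sum_j(-1)^{j+1}\omega_jh(\theta_j)$$

for every trigonometric polynomial $h$ of degree at most $2K$.

The normalized Fejér kernel $q(\theta)=[\sin(K\theta/2)/(K\sin(\theta/2))]^2$ has degree $K-1$ and mean $1/K$. It satisfies $0\le q\le q(0)=1$. Let $X=(-1)^{j+1}\sin(\theta_j)/2$ with probability $\omega_jq(\theta_j)$, and put the remaining mass at zero.

Applying the formula to $h=q\sin^p$ gives the odd moments. For the second moment, $\omega_j\sin^2\theta_j\le1/(4K^2)$. Also $\sum_jq(\theta_j)=4$, because the nodes are equally spaced. ∎

**Large groups.** Let $d\ge d_0$, a large absolute constant. Set

$$\delta=\rho/32,\qquad K=\lceil\log d\rceil,\qquad a=\delta K/d .$$

The middle term of $\rho$ gives (3). The last term gives $Ta^2\le K/1024$.

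Fill the entries above the diagonal of a block with independent copies $aX_{ij}$, and symmetrize. If the block is not admissible, replace it by zero. Call this law $G_+$, and let $G_-$ be the law of the negated block.

A row violates admissibility when $\sum_jX_{ij}^2>d/K^2$. Since $\mathbb Ee^{X^2}\le1+2\mathbb EX^2\le e^{1/(2K^2)}$, the probability of replacement is at most $\pi_d=d\,e^{-d/(2K^2)}$.

Expand $L_{\zeta E_{12}}=\sum_p\zeta^pH_p$, where $H_1=x_1'x_2$. By (4), the $H_p$ are orthogonal and

$$\sum_p|\zeta|^{2p}\|H_p\|_2^2=(1-|\zeta|^2)^{-T}. \tag{11}$$

In $\mathbb EL_{aXE_{12}}-\mathbb EL_{-aXE_{12}}$, the even terms cancel. The odd terms of orders $3$ to $K$ vanish by Lemma 3. The linear term is $\mu H_1$ with $\mu=\delta/(2d)$. The rest has squared norm at most

$$4\sum_{p>K}a^{2p}\|H_p\|_2^2\le4e^{-6K}(1-e^6a^2)^{-T}\le4e^{-4K}\le4d^{-4}.$$

Each pair likelihood ratio has norm at most $e^K\le ed$, so replacement adds $O(d\pi_d)$ to the norm. Lemma 2 applies with $d\varepsilon\lesssim1/d+d^2\pi_d$. For $d_0$ and $n_0$ large, $\mathbb P_{G_+}$ and $\mathbb P_{G_-}$ are within total variation distance $0.1$.

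Under $G_+$, the sum of a block's entries lies in $[-d\delta,d\delta]$. Its mean is at least $(d-1)\delta/4-\pi_dd^2a\ge d\delta/5$. By Chebyshev's inequality, with probability at least $1-100/k\ge0.95$,

$$\mathbf 1'A\mathbf 1\ge kd\delta/10\ge n\delta/40 .$$

By (10), $\phi_S\le-\delta/100$ on this event. Likewise $\phi_S\ge\delta/100$ with probability at least $0.95$ under $G_-$.

Use the sign of $\widehat\phi_S$ to test between the priors. The two error probabilities sum to at least $0.9$. Under one of the priors, therefore, $|\widehat\phi_S-\phi_S|\ge\delta/100$ with probability at least $0.4$. Since $1-\phi_S\le2$, the claim follows.

**Bounded groups.** If $d<d_0$, then $\rho\le d_0/\sqrt T$. Take $\Omega=I$, $b=\mathbf 1$, and $\tau\in\{1,\,1+c_1/\sqrt T\}$. The two Gaussian laws have Kullback–Leibler divergence $O(c_1^2)$, and their values of $\phi_S$ differ by order $c_1/\sqrt T$. For small $c_1$, Pinsker's inequality and the same testing argument finish the proof. ∎

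### A.4 Proof of Theorem 2

If $\rho=1$, the estimator $\widehat\phi_S=1$ suffices for the first claim. Below, constants depend on $(\kappa,\alpha)$. Each of the finitely many probability bounds is taken to fail with probability at most $\alpha/10$.

I use the median-of-means bound (Lugosi and Mendelson, 2019). Given $M_0$ statistics with second moments at most $\sigma_j^2$, it estimates their means simultaneously to within $C\sigma_j\sqrt{\log(2M_0)/T}$. If the sample is too short to form the required blocks, the estimate zero meets the same bound.

**Step 1: differencing.** Put $\eta_t=s'u_t/\sqrt v=\sqrt n\,r_{St}/\tau$. Assumption 1 gives $\mathbb E(y'u_t)^4\lesssim1$ for unit vectors $y$. Hence $\xi=\tau^2/\widehat\tau^2$ satisfies $|\xi-1|\lesssim T^{-1/2}$. Condition on such a value, with $\xi\in[1/2,2]$. Then

$$z=\sqrt{\xi/2}\,(u_t\eta_{t'}-u_{t'}\eta_t),\qquad \mathbb Ezz'=\xi(\Omega-W).$$

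For symmetric $Q$,

$$2z'Qz/\xi=\eta_{t'}^2\,u_t'Qu_t+\eta_t^2\,u_{t'}'Qu_{t'}-2(\eta_tu_t)'Q(\eta_{t'}u_{t'}).$$

Independence and Assumption 1 control the first two terms. The last has second moment at most $4\|\mathbb E\eta_t^2u_tu_t'\|^2\|Q\|_F^2\lesssim\|Q\|_F^2$. Thus

$$\mathbb E(z'Qz)^2\lesssim\|Q\|_F^2+\operatorname{tr}(Q\Omega)^2 . \tag{12}$$

From now on, $\Omega,g,v,W$ denote $\xi$ times their original values, and $\kappa$ is doubled. In these units,

$$(1-\phi_S)^2\,\widehat\tau^2=v/\xi^2\in[1/\kappa,\kappa]. \tag{13}$$

The relative error of $\widehat\phi_S$ is therefore $O(|\widehat v-v|+T^{-1/2})$.

**Step 2: the pilot.** Medians of means on the first batch give $\widehat R$ with $\|\widehat R-(\Omega-W)\|_{\max}\le\lambda=C\sqrt{\log n/T}$. Let

$$\mathcal G=\{y:\|y\|_\infty\le\kappa,\ \mathbf 1'y\ge n/\kappa\},\qquad W(y)=yy'/(\mathbf 1'y).$$

Then $g\in\mathcal G$ and $W(g)=W$. On $\mathcal G$ we have $\|W(y)-W\|_{\max}\le C_1\|y-g\|_\infty/n$.

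Start from $y=\mathbf 1$, with error bound $\varepsilon=2\kappa$. In $\widehat R+W(y)$, set to zero all entries of absolute value at most $\zeta=\lambda+C_1\varepsilon/n$. The result vanishes wherever $\Omega$ does, and elsewhere it is within $2\zeta$ of $\Omega$. Its row sums are thus within $2d\zeta$ of $g$.

Replace $y$ by a point of $\mathcal G$ nearest to these row sums in the sup norm. The new error bound is $4d\zeta\le4d\lambda+\varepsilon/2$. After $\lceil\log_2T\rceil$ rounds, set $\widehat W=W(y)$. Then $D=\widehat W-W$ satisfies

$$\|D\|_{\max}\lesssim\frac{d\sqrt{\log n}}{n\sqrt T}\lesssim n^{-3/4}T^{-1/2}. \tag{14}$$

Condition on the first batch. The matrices $Y$ are now i.i.d. with mean $\Gamma=\Omega+D$.

**Step 3: known groups.** Average $Y$ over the batch, sum its entries within groups, and divide by $n$. The bias is at most $d\|D\|_{\max}\lesssim T^{-1/2}$. By (12), the variance is $O(1/T)$. This proves the last claim of the theorem.

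**Step 4: search.** There are at most $n^d$ nonempty sets $B$, and (12) gives $\mathbb E(\mathbf 1_B'z)^4\lesssim|B|^2$. Apply the median-of-means bound to $(\mathbf 1_B'z)^2$ and add $\mathbf 1_B'\widehat W\mathbf 1_B$. With (14), this shows that $\Omega$ meets the constraints in Definition 1 when $C_0$ is large.

Let $Z=\widetilde\Omega-\Omega$. Let $B$ and $\widetilde B$ range over the true and the fitted groups. The matrix $Z$ is supported on pairs that share a group in at least one partition, so

$$\mathbf 1'Z\mathbf 1=\sum_B\mathbf 1_B'Z\mathbf 1_B+\sum_{\widetilde B}\mathbf 1_{\widetilde B}'Z\mathbf 1_{\widetilde B}-\sum_{B,\widetilde B}\mathbf 1_{B\cap\widetilde B}'Z\mathbf 1_{B\cap\widetilde B}.$$

Each sum runs over a partition into sets of size at most $d$. Each is therefore at most $2C_0n\sqrt{d\log n/T}$ in absolute value. Hence $|\widehat v-v|\le6C_0\sqrt{d\log n/T}$.

**Step 5: polynomial.** Take $C_0\ge2\kappa+2$, so that $|\Gamma_{ij}|\le C_0/2$. For $1\le p\le m$,

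$$|\psi^{(p)}(x)|\le7^pm^{p-1}\qquad\text{for }|x|\le C_0/2. \tag{15}$$

To see this, take a complex disc of radius $p/(4m)$ about $x/C_0$. On it $|\arcsin'|\le2$, so $|\sin(m\arcsin(\cdot))|\le e^{p/2}$. Cauchy's estimate and $p!\le p^p$ give (15).

Since $\mathbf 1'W\mathbf 1=nv$, the bias of $\widehat v$ is $n^{-1}\sum_{i,j}\{D_{ij}-\psi(\Gamma_{ij})\}$. At most $nd$ terms have $\Omega_{ij}\ne0$, and each of these is at most $\|D\|_{\max}+C_0/m$ in absolute value. Every other term is $O(mD_{ij}^2)$, because $\psi(0)=0$ and $\psi'(0)=1$. By (14),

$$|\mathbb E\widehat v-v|\lesssim\frac dm+\frac1{\sqrt T}+\frac{m}{T\sqrt n}. \tag{16}$$

For the variance, index entries by $e=(i,j)$. Let $M$ be the covariance matrix of $\operatorname{vec}Y$, and let $o=\operatorname{vec}\Omega$. By (12), $M\preceq C(I+oo')$. The Schur product theorem gives $M^{\circ p}\preceq C^p(I+oo')^{\circ p}$ for entrywise powers. The last power is a diagonal matrix plus $o^{\circ p}(o^{\circ p})'$, and the entries of $o$ are bounded. After enlarging $C$,

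$$y'M^{\circ p}y\le C^p\Big\{\sum_ey_e^2+\Big(\sum_e|y_e\Omega_e|\Big)^2\Big\}. \tag{17}$$

Let $U_{p,e}$ be the average product of $p$ distinct observations of $Y_e-\Gamma_e$. Then $\widehat\psi_e=\sum_p\psi^{(p)}(\Gamma_e)U_{p,e}/p!$. Terms of different orders are uncorrelated, and $\operatorname{Cov}(U_{p,e},U_{p,e'})=M_{ee'}^p/\binom{T_0}p$.

Apply (17) with $y_e=\psi^{(p)}(\Gamma_e)/n$. Using (15), $\sum_e|\Omega_e|\le\kappa n$ and $p!\binom{T_0}p\ge(T_0/\mathrm e)^p$,

$$\operatorname{Var}(\widehat v)\le\frac1{m^2}\sum_{p\ge1}\frac{(C_2m^2/T)^p}{p!}\le\frac{\exp(C_2m^2/T)}{m^2}.$$

Choose $m$ as the largest odd integer not exceeding $\sqrt{T\log(ed)/C_2}$. This method is needed only when $d\le\sqrt{T\log(ed)}$, and then $1\le m\le T_0$ for large $T$. The standard deviation is $O(\sqrt d/m)$. With (16), this gives $|\widehat v-v|\lesssim d/\sqrt{T\log(ed)}$. ∎

### A.5 Proof of Theorem 3

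**(i)** Set $\delta=c_1\rho_0$ and $a=\delta/d$, with $c_1$ small. Then (3) holds. Let $G$ put all its mass on the block with off-diagonal entries $a$, and let $G'$ put all its mass on zero. By (11),

$$\|\bar L_G-\bar L_{G'}-a\,x_1'x_2\|_2^2=(1-a^2)^{-T}-1-Ta^2\lesssim(c_1^2/d)^2 .$$

Lemma 2 bounds the total variation distance by $Cc_1^2+o(1)$. This is at most $0.01$ for small $c_1$ and large $n$. Under $G$, every model has $v=1+k(d-1)\delta/n\ge1+\delta/8$. By (10), this proves the claim for $\phi^0=0$.

For general $\phi^0$, use the $(b,\tau)$ of $P_0$ in every model. This applies one fixed linear map to all the data, so the distance cannot increase. By (2), $1-\phi_S=\sqrt v\,(1-\phi_S^0)$.

**(ii)** Work after Steps 1 and 2 of Appendix A.4. For a matrix $Z$, write $q(Z)=n^{-1}\sum_{i\ne j}Z_{ij}^2$. By the Cauchy–Schwarz inequality,

$$|v-\operatorname{tr}\Omega/n|\le\sqrt{d\,q(\Omega)} .$$

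Let $\bar Y$ be the batch average of $Y$. By (12) and (14), $\operatorname{tr}\bar Y/n$ estimates $\operatorname{tr}\Omega/n$ to within $O(T^{-1/2})$.

Let $\widehat q$ be the unbiased estimator of $q(\Gamma)$ formed from products of two distinct observations. The expansion in Step 5, together with (17) and $\|\Omega\|_F^2\le\kappa^2n$, gives $\operatorname{Var}(\widehat q)\lesssim q(\Gamma)/T+1/T^2$. With $\widehat q_+=\max(\widehat q,0)$, it follows that $|\sqrt{\widehat q_+}-\sqrt{q(\Gamma)}|\lesssim T^{-1/2}$. By (14), also $|\sqrt{q(\Gamma)}-\sqrt{q(\Omega)}|\lesssim T^{-1/2}$.

For $C$ large, the interval

$$\operatorname{tr}\bar Y/n\ \pm\ \big(\sqrt{d\,\widehat q_+}+C\sqrt{d/T}\big)$$

therefore contains $v/\xi^2$ with probability at least $1-\alpha$. Intersect it with $[1/\kappa,\kappa]$ and apply $x\mapsto1-\sqrt x/\widehat\tau$. By (13), the image covers $\phi_S$. If $\Omega$ is diagonal, then $\sqrt{\widehat q_+}\lesssim T^{-1/2}$ on the same event, which gives the stated length. ∎

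### A.6 Proof of Proposition 2

Let $V=\operatorname{tr}\Omega^0$, $V_B=(1-\epsilon)V$ and $y=\Omega^0\mathbf 1_B$. For $\gamma\in[0,1]$, set $\Omega(\gamma)=\Omega^0+\gamma yy'/V_B$. This matrix lies between $\Omega^0$ and $2\Omega^0$, and its entries sum to $V_\gamma=V+\gamma V_B$. Hold $(b,\tau)$ fixed. By (2), $1-\phi_S$ rises by a factor of at least $\sqrt{1+\gamma/2}$.

Only the regression residuals carry information about $\gamma$. They have the law of $u_t$ given $\mathbf 1'u_t=0$. The law of the shocks in $B$, given their sum, does not depend on $\gamma$. Hence the residuals outside $B$ are sufficient.

After standardizing by $\Omega^0$, their covariance is the identity except in one fixed direction. There the variance is $1-\epsilon V/V_\gamma$, which is at least $1/2$ and moves by at most $\epsilon\gamma$. The Kullback–Leibler divergence from the model with $\gamma=0$ is thus $O(T\epsilon^2\gamma^2)$. Take $\Omega^1=\Omega(\gamma)$ with $\gamma=c_1\min\{1,1/(\epsilon\sqrt T)\}$ and $c_1$ small. The two-point argument of Appendix A.3 completes the proof. ∎
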